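# Greedy Two-Choice Allocation on a Cycle Has Gap Θ(√n)

Claude

*Autonomous unpublished manuscript*

## Abstract

Place $n$ bins on a cycle, and let each ball pick a random edge and join the less loaded endpoint. The gap between the largest and the smallest load has been conjectured to be of order $\sqrt n$, but the upper bounds known to us are at least linear in $n$. We prove the conjecture. The expected gap is $O(\sqrt n)$ after any number of balls, and it is $\Omega(\sqrt n)$ once there are $n^3$ balls.

The process is stochastic gradient descent on a piecewise linear loss. Much as Kleinberg, Li and Yuan do for smooth losses, one can regard its own noise as convolving that loss. The convolved loss has the curvature that the original lacks, and this curvature makes excess load diffuse.

## 1 Introduction

Giving each job to the less loaded of two random servers is a basic method of load balancing. When any two of the $n$ servers can be compared, the maximum load exceeds the average by $O(\log\log n)$, however many jobs arrive [3, 6]. In the graphical version [11], the servers, or bins, are the vertices of a graph, and the two choices are the ends of a random edge.

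Peres, Talwar and Wieder [13] proved that the gap is $O(\log n)$ on regular expanders. For the cycle their bound is $O(n\log n)$, and they left the true order open. Simulations point to $\Theta(\sqrt n)$, which is the conjectured answer [1, 5].

To see the difficulty, let $x$ be the load vector with its mean subtracted, and put
$$f(x)=\frac1{2n}\sum_v|x_{v+1}-x_v|.$$
One ball changes $x$ by $-\nabla f(x)$ in expectation, with the convention $\operatorname{sgn}0=0$. The process is therefore stochastic gradient descent (SGD) on $f$ with step size one. The usual quadratic potential shows that $\sum_v|x_{v+1}-x_v|$ has mean $n-1$ in equilibrium, which bounds the expected gap only by $O(n)$. A better bound needs curvature, and $f$ has none away from ties.

Kleinberg, Li and Yuan [12] explained how SGD avoids sharp local minima by observing that it effectively descends the loss convolved with its own noise. Their theorem assumes smoothness and does not apply here, but one of our test functions resembles their convolved loss. Convolving $|y|$ with noise of width $K$ gives a function with curvature of order $1/K$ on $[-K,K]$. We use this function in two ways: to show that large differences between neighbors do not persist, and to show that an extra ball keeps moving wherever those differences are small.

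**Theorem 1 (Main Theorem, Informal).** *On the cycle, the expected gap is $O(\sqrt n)$ at all times.*

### 1.1 Related Work

Alistarh, Nadiradze and Sabour [1] proved an $O(\sqrt n\log n)$ bound for a different process, in which the two chosen bins also average their loads. Bansal and Feldheim [5] obtained a polylogarithmic gap with a different strategy that uses non-local information. For the greedy rule we know of no earlier upper bound of order $o(n)$.

We recall a 2026 preprint that obtains a lower bound of order $\sqrt n$ by following one extra ball, but cannot give a verified reference. We prove the lower bound for completeness and claim no novelty for it.

Several of our tools come from elsewhere. The exponential potential is from [13]. The load differences form an attractive particle system of the type studied in [4, 8], although our rates do not satisfy the conditions there for product stationary laws. We use the standard coupling of such systems. Chatterjee [7] bounded the fluctuations of monotone surfaces through the influence of individual noise variables. Lemma 8 uses a discrete form of Sturm's principle that crossings are not created [2]. Lemma 10 resembles the sprinkling arguments of [10].

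## 2 Motivating Example

This section is only intuition. Start from the staircase $x_v=sv$ with $s$ large. Every edge sends its balls to the left, so the loads grow as independent Poisson processes. The gradient of $f$ vanishes, and an extra ball stays where it was put.

After time about $s^2$, the noise has spread each difference over a range of width $s$, and ties appear. A fraction of order $1/s$ of the balls now go to the right. The averaged derivative of the edge loss is thus $1-\Theta(1/s)$ instead of $1$. A steeper region sends more load downhill than a flatter one, and so it erodes.

If differences stay bounded, an extra ball should spread over $\sqrt t$ bins in time $t$. Noise injected $t$ time units ago then contributes about $t^{-1/2}$ to the variance of a load. Integrating up to the relaxation time $n^2$ gives variance $n$.

## 3 Main Theorem

**Definition 1 (Greedy process).** Start with $n\ge3$ empty bins on a cycle. Each ball picks an independent uniform edge and joins its less loaded endpoint, with ties broken by a fair coin. Let $\operatorname{Gap}(m)$ be the largest load minus the smallest after $m$ balls.

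Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

**Theorem 1 (Main Theorem).** *For all $n\ge3$ and $m\ge0$, we have $\mathbb E\operatorname{Gap}(m)\le C\sqrt n$.*

The proof is in Section 4. It also shows that neighboring loads are close, uniformly in $n$, under the stationary law $\pi$ of Lemma 5.

**Corollary 2 (Neighboring Bins).** *For $K\ge2$, we have $\pi(|x_{v+1}-x_v|>K)\le Ce^{-c\log^2K}$.*

The order in Theorem 1 is exact, as we prove in Appendix C.

**Theorem 3.** *For large $n$ and all $m\ge n$, we have $\mathbb E\operatorname{Gap}(m)\ge c\min\{(m/n)^{1/4},\sqrt n\}$.*

## 4 Proof for Theorem 1

We need one concentration inequality.

**Theorem 4 (Freedman [9]; for continuous time see [14]).** *Let $M$ be a square-integrable martingale with $M_0=0$ and jumps of size at most $\Delta$. The probability that $|M_t|\ge a$ at some time at which its predictable quadratic variation is at most $V$ is at most $2\exp(-a^2/(2V+2\Delta a))$.*

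We call the predictable quadratic variation simply the *variation*. We take $n$ large, since Lemma 5(b) and (5) below cover bounded $n$. Put $\rho=\log^2n$ and $\Lambda=\log^{30}n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-c\rho}$. We freely intersect polynomially many such events. All time intervals considered have length at most $n^7$.

**Profiles.** A *profile* is a map $x:\mathbb Z\to\mathbb Z$. Edge $e$ joins bins $e$ and $e+1$, and we write
$$\eta_e=x_{e+1}-x_e,\qquad \sigma_e=\operatorname{sgn}\eta_e .$$
The profile has *slope* $s$ if $x_{v+n}=x_v+sn$ for all $v$. In that case put
$$\bar x=\frac1n\sum_{v=1}^n(x_v-sv),\qquad z_v=x_v-sv-\bar x .$$
The *line* of slope $s$ is the profile $\lfloor sv\rfloor$. Inequalities between vectors are coordinatewise.

**Clocks.** Each edge has a left and a right Poisson clock of rate one, shared by all edges congruent to it modulo $n$. Each ring carries an independent uniform mark $U\in(-1,1)$. A left ring adds a ball to bin $e$ if $U<\sigma_e$. A right ring adds a ball to bin $e+1$ if $U>\sigma_e$. This defines a process $X(t)$ from any profile, and all processes below use the same clocks.

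Bin $v$ receives balls at rate $\lambda_v=1+(\sigma_v-\sigma_{v-1})/2\in[0,2]$. Summation by parts gives
$$\sum_v\phi_v(\lambda_v-1)=-\frac12\sum_e\sigma_e(\phi_{e+1}-\phi_e), \tag{1}$$
either over one period for periodic $\phi$, or over $\mathbb Z$ for summable $\phi$. For slope zero, $X$ is the greedy process with balls arriving at rate $n$. For any slope, the jumps of $z_v$ have mean $\lambda_v-1$ and second moment at most $3$ per unit time.

W.o.p. no bin receives more than $\rho$ balls in a unit interval, which lets us pass from integer times to all times. We also use the following consequence of Theorem 4.

**(F)** Suppose a ball at bin $k$ changes a functional by at most $\beta_k$, where $\sum_{k=1}^n\beta_k\le\beta$. Then over time $T\ge1$, w.o.p. its change equals the integral of its drift up to an error $C\rho\beta\sqrt T$.

When the hypothesis of (F) holds only w.o.p., we stop the process at its first failure.

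The argument has four steps.

### Step 1. The effect of one extra ball controls the fluctuations.

For two processes put $\delta=X-X'$ and $a_e=(\sigma_e-\sigma'_e)/2$. If $a_e\ne0$, it has the sign of $\delta_{e+1}-\delta_e=\eta_e-\eta'_e$. A ring at $e$ treats the processes differently exactly when its mark lies between $\sigma_e$ and $\sigma'_e$.

Hence $\delta$ changes only by *moves across an edge*. At rate $|a_e|$, the value $\delta_e$ takes a unit step toward $\delta_{e+1}$. At the same rate, $\delta_{e+1}$ takes a unit step toward $\delta_e$. Three properties follow.

- **(P1)** The order $\eta\le\eta'$ is preserved.
- **(P2)** For equal slopes, $\max\delta$ cannot increase and $\min\delta$ cannot decrease. Read at successive moves, $\sum_{v=1}^n\delta_v$ is a simple random walk.
- **(P3)** If the processes start one ball apart, at bin $k$, their difference is the indicator of an arc $I(t)$ of the cycle. Call the arc *alive* until it becomes empty or full, after which there are no moves. While it is alive, each boundary edge steps left and right at equal rates, at most $1/2$ each.

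In (P3), let $q(t)$ be the probability that the arc is alive at time $t$, and let $p_t(k,u)=\Pr(u\in I(t))$. Both depend on the initial profile and on $k$. For $t\ge1$,
$$\mathbb E[\text{moves in }[0,t]]\le C\sqrt t,\qquad \mathbb E[\text{moves after }t]\le n^2q(t). \tag{2}$$
For the first bound, a simple random walk from $1$ avoids $0$ for $j$ steps with probability $O(j^{-1/2})$, and the number of moves is dominated by a Poisson variable of mean $2t$. For the second, the walk leaves $(0,n)$ within $n^2$ steps in expectation.

The number $p_t(k,u)$ is the increase in $\mathbb EX_u(t)$ caused by the extra ball. So (P2) and Kolmogorov's backward equation give
$$\sum_up_t(k,u)=1,\qquad \sum_k\lambda_k\,p_t(k,u)=\frac{d}{dt}\mathbb EX_u(t)\le2. \tag{3}$$
Consider the Doob martingale of $\sum_{u=1}^n\phi_uX_u(t)$. A ball at bin $k$ at time $t-r$ changes it by $D_k=\sum_u\phi_up_r(k,u)$, with $p_r$ computed from the current profile. We call $r$ the *lag*. By (3), the jumps and the rate of variation satisfy
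$$|D_k|\le\|\phi\|_\infty,\qquad \sum_k\lambda_kD_k^2\le2\|\phi\|_1\max_k|D_k|. \tag{4}$$

This already gives a rough bound, proved in Appendix A.

**Lemma 5.** *(a) Start from a profile of slope $s\ge0$ with $|x_v-sv|\le1$ for all $v$, and let $T\ge1$. W.o.p., throughout $[0,T]$,*
$$|z|\le C(s+1)\rho\min\{T^{1/3},n\}.$$

*(b) For every $n\ge3$, the load differences of the greedy process have a stationary law $\pi$, invariant under rotations and reflections, with $\mathbb E_\pi\sum_ve^{\pm z_v/(12n)}\le2n$.*

In particular, the stationary process, which we run from time $-\infty$, satisfies $|z|\le n\rho^2$ w.o.p. on the intervals considered.

Now run the discrete process from the empty state and from $\pi$, with the same edges and coins. Each update preserves the coordinatewise order of loads and commutes with adding a constant. The difference of the two load vectors therefore stays within its initial range, and
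$$\mathbb E\operatorname{Gap}(m)\le2\,\mathbb E_\pi\operatorname{Gap}. \tag{5}$$
It suffices to treat the stationary process.

### Step 2. The noise supplies curvature.

For an integer $K\ge1$, define the convolved edge loss
$$g_K(y)=\frac1{2K+1}\sum_{|j|\le K}|y+j|.$$
It is $1$-Lipschitz, and its second difference is $\frac2{2K+1}\mathbf 1_{|y|\le K}$. For any function $g$, the drift of $g(\eta_e)$ is
$$\lambda_{e+1}[g(\eta_e+1)-g(\eta_e)]+\lambda_e[g(\eta_e-1)-g(\eta_e)]. \tag{6}$$

**Lemma 6.** *Suppose $\eta_e\ne\eta'_e$. Let $\theta$ be the first time that $\eta_e-\eta'_e$ changes or $|\eta_e|>K$. Then $\Pr(\theta>t)\le2e^{-ct/K^2}$.*

*Proof.* The function $\chi(y)=g_K(y)-|y|$ takes values in $[0,K]$, is $1$-Lipschitz, and is nonincreasing in $|y|$. If $1\le\eta_e\le K$, then $\lambda_e\ge1\ge\lambda_{e+1}$, so by (6) the drift of $\chi(\eta_e)$ is at least $2/(2K+1)$. Negative values are symmetric. At a tie the drift is at least $-3$. Before $\theta$, the drift is therefore at least $\frac2{2K+1}-4\cdot\mathbf 1_{\eta_e=0}$.

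At a tie $|a_e|=1/2$, so moves across $e$ occur at total rate one. The expected time spent at ties before $\theta$ is thus at most one. Optional stopping gives $\frac2{2K+1}\mathbb E\theta\le K+4$, and so $\mathbb E\theta\le8K^2$ from every state. Apply Markov's inequality on successive intervals of length $16K^2$. ∎

Next we measure the averaged derivative of the loss. Given a *center* $u\in\mathbb Z$ and a *width* $\ell\ge1$, let $w$ be the probability distribution on $\mathbb Z$ with $w_v\propto e^{-|v-u|/\ell}$. Then $|w_{v\pm1}-w_v|\le2w_v/\ell$. For a time interval of length $T$, write
$$\langle y\rangle=\frac1T\int\sum_vw_vy_v(t)\,dt .$$
When $|z|\le H$,
$$\big|w_{v+1}z_{v+1}-w_vz_v-w_v(\eta_v-s)\big|\le\frac{2H}{\ell}w_v,
\qquad\text{so}\qquad \Big|\sum_vw_v\eta_v-s\Big|\le\frac{2H}\ell. \tag{7}$$

**Lemma 7.** *Let $X$ have integer slope $s\in[0,\Lambda]$. Suppose that w.o.p. $|z|\le H$ on an interval of length $T=\Lambda^6H^2$, where $H\ge1$. Take $\ell=H$. Then w.o.p., for every center,*
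$$s\langle1-\sigma\rangle\le8,\qquad \langle1-\sigma\rangle\ge\frac1{125(s+1)}.$$

*Proof.* By periodicity, only $n$ centers matter. By (1) and (7), the drift of $\sum_vw_vz_v^2$ is at most $5-\sum_vw_v(|\eta_v|-s\sigma_v)$. This functional lies in $[0,H^2]$, and (F) applies with $\beta=CH$. Hence
$$\langle|\eta|\rangle-s\langle\sigma\rangle\le6 .$$
Since $\langle|\eta|\rangle\ge s-2$ by (7), the first claim follows.

We also get $\langle|\eta|\rangle\le s+6$. With $K=2s+12$, this gives $\langle\mathbf 1_{|\eta|\le K}\rangle\ge1/2$. Note that $2|\lambda_v-1|\le(1-\sigma_v)+(1-\sigma_{v-1})$ and $w_{v\pm1}\le3w_v$. By (6), the convolved loss $\sum_vw_vg_K(\eta_v)$ has drift at least
$$\sum_vw_v\Big[\frac2{2K+1}\mathbf 1_{|\eta_v|\le K}-4(1-\sigma_v)\Big].$$
It lies in $[0,s+2H+K]$, and (F) applies with $\beta=2$. Therefore
$$4\langle1-\sigma\rangle\ge\frac1{4s+25}-\frac{C\rho}{\Lambda^3},$$
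which gives the second claim. ∎

### Step 3. Differences between neighbors stay small.

We compare the process with younger processes started from steeper lines. The next lemma turns an inequality between averaged derivatives into an inequality at every edge.

**Lemma 8.** *Let $X,X'$ have slopes $s$ and $s+\epsilon$, with $\epsilon>0$. Suppose that w.o.p. $|z|,|z'|\le H$ on an interval of length $T$, where $1\le H\le n^2$ and $1\le T\le nH^2/\rho^3$. Let $\ell\ge\max\{1,H/\epsilon\}$. Then w.o.p. either $\eta\le\eta'$ at the end of the interval, or some center satisfies*
$$\langle\sigma'-\sigma\rangle\le C\Big(\frac{\ell H}T+\frac{\rho\ell}{\sqrt T}\Big).$$

*Proof.* The martingale $\bar X-\bar X'$ has jumps $1/n$ and variation at most $2T/n$. W.o.p. it stays within $H$ of its initial value $b$. Thus, throughout the interval,
$$|\delta_v+\epsilon v-b|\le3H\quad\text{for all }v. \tag{8}$$

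For a half-integer $y$, call an edge $Y$ an *ascent at level $y$* if $\delta_Y<y<\delta_{Y+1}$. We have $\eta\le\eta'$ exactly when there are no ascents. A value $\delta_v$ can cross $y$ only by stepping toward a neighbor on the other side of $y$. So ascents are never created. An ascent can only disappear, or shift by one through a move across its own edge.

Initially there are at most $4nH$ ascents, up to translation by $n$. Condition on the initial profiles and fix one ascent. Relabel its initial edge as $0$, take this as the center, and let $Y$ be its current position. By (8), $|b-y|\le3H$ and $|Y|\le6H/\epsilon\le6\ell$. Until the ascent disappears, define
$$\phi^Y_v=\mathbf 1_{v>Y}-\sum_{e<v}w_e,\qquad \psi=\sum_{v\in\mathbb Z}\phi^Y_v(\delta_v-y).$$
At its disappearance, leave $Y$ unchanged and stop. We have $\sum_v|\phi^Y_v|\le\sum_ew_e|e-Y|\le C\ell$.

If $Y$ were fixed, the drift of $\psi$ would be $\sum_ew_ea_e-a_Y$, by (1). A left shift raises by one the coefficient of a term whose new value is $1/2$. A right shift lowers by one the coefficient of a term whose new value is $-1/2$. Each adds $1/2$ to $\psi$ and has rate at most $a_Y$. The true drift is therefore at most $\sum_ew_ea_e$. If the ascent survives, (F) shows that w.o.p.
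$$\psi(\text{end})-\psi(\text{start})\le-\tfrac T2\langle\sigma'-\sigma\rangle+C\rho\ell\sqrt T .$$

On the other hand, (8) shows that $\sum_v\phi^0_v(\delta_v-y)$ changes by at most $C\ell H$. It differs from $\psi$ by $|Y|\le6\ell$ terms, each of size at most $12H$. So the left side is at least $-C\ell H$. A union bound over ascents finishes the proof. ∎

**Lemma 9.** *(a) If $X$ is stationary, or starts from a profile with $|\eta|\le\log n$, then w.o.p. $|\eta|\le K_n:=\lceil6\Lambda^{12}\rceil$ at all times considered.*

*(b) There is an absolute positive integer $s_*$ with the following property. Let $X$ be stationary and $n^{0.7}\le T\le n^{0.8}$. Start $X'$ at time $t-T$ from the line of slope $s_*$. Then w.o.p. $\eta(t)\le\eta'(t)$.*

*Proof.* By reflection, it suffices in (a) to bound $\eta$ from above. Fix a time $t$. In the stationary case let $X^{(0)}=X$ and $s_0=0$. In the other case, (P1) lets us replace $X$ by the process $X^{(0)}$ started from the line of slope $s_0=\lfloor\log n\rfloor$. Define
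$$H_0=n\rho^2,\qquad T_{i+1}=\Lambda^6H_i^2,\qquad H_{i+1}=\Lambda^4H_i^{2/3},\qquad s_{i+1}=2000(s_i+1).$$
Then $H_i=\Lambda^{12}(H_0/\Lambda^{12})^{(2/3)^i}$ is decreasing. At $i_*=\lceil3\log\log n\rceil$ we have $H_{i_*}\le2\Lambda^{12}$ and $s_{i_*}\le\Lambda$.

For $1\le i\le i_*$, start $X^{(i)}$ from the line of slope $s_i$ at time $t-T_i$, or at the starting time of $X^{(0)}$ if that is later. By Lemma 5, w.o.p. $|z^{(i)}|\le H_i$ on the relevant intervals, for $0\le i\le i_*$.

We claim that w.o.p. $\eta^{(i)}(t)\le\eta^{(i+1)}(t)$. If both processes start at the same time, this is (P1). Otherwise apply Lemma 7 to both on $[t-T_{i+1},t]$, with $H=\ell=H_i$. For every center,
$$\langle\sigma^{(i+1)}-\sigma^{(i)}\rangle\ge\frac{16}{s_{i+1}}-\frac8{s_{i+1}}\ge\frac8\Lambda .$$
The threshold in Lemma 8 is $O(\rho/\Lambda^3)$, so the claim follows. Hence $\eta(t)\le s_{i_*}+2H_{i_*}\le5\Lambda^{12}$. Passing from integer times to all times proves (a).

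For (b), stop after four comparisons, put $s_*=s_4$, and replace $H_3$ by $\sqrt T/\Lambda^3$, so that $T_4=T$. This is allowed because the new value lies between $\Lambda^4H_2^{2/3}=n^{8/27+o(1)}$ and $H_2=n^{4/9+o(1)}$. ∎

Part (a) loses logarithms because each comparison multiplies the slope. With (a) in hand, we can repeat the comparisons using summable increments. Put $\tau_j=2^{36j}$, and let $J$ be the largest index with $\tau_J\le n^{0.8}$. Let $\eta^j(t)$ denote the differences at time $t$ of the process started at time $t-\tau_j$ from the line of slope $s_*+2^{-j}$. The following lemma is proved in Appendix B.

**Lemma 10.** *For $1\le j<J$ and every $e,t$, we have $\Pr(\eta^{j+1}_e(t)>\eta^j_e(t))\le Ce^{-cj^2}$.*

Reflecting the cycle turns each of these upper comparisons into a lower one, which we call its mirror image. Let $\mathcal G$ be the event that $\eta(t)\le\eta^J(t)$ and its mirror image hold at all integers $t\in[\tau_J,n^6]$. For the stationary process, $\mathcal G$ holds w.o.p., by Lemma 9(b) and (P1).

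Let $\mathcal B_j(e,t)$ be the event that at least one of the following occurs:

- $\eta^{j+1}_e(t)>\eta^j_e(t)$, or the mirror image of this event;
- the four clocks that can feed bins $e$ and $e+1$ ring more than $8\tau_j$ times in $[t-\tau_j,t+1]$.

This event has probability at most $Ce^{-cj^2}$, and it depends only on the clocks after time $t-\tau_{j+1}$. Fix an absolute $j_0\ge1$ with $\tau_{j_0}\ge s_*+1$. Chaining the comparisons shows that on $\mathcal G$, for $j_0\le j<J$ and integers $t\in[\tau_J,n^6]$,
$$\sup_{[t,t+1]}|\eta_e|\le9\tau_j\quad\text{unless }\mathcal B_i(e,t)\text{ occurs for some }j\le i<J. \tag{9}$$

*Proof of Corollary 2.* We may assume $K\ge9\tau_{j_0}$. For $K\le n^2$, use (9) with the largest $j<J$ such that $9\tau_j\le K$. This index satisfies $j\ge c\log K$. For $K>n^2$, and for bounded $n$, use Lemma 5(b). ∎

### Step 4. The extra ball diffuses, and the gap is small.

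Call a slope-zero profile $x$ *typical* if $\Pr(\mathcal G^c\mid X(0)=x)\le n^{-30}$. By Markov's inequality, a sample from $\pi$ is typical w.o.p.

Fix a typical profile and add a ball at any bin $k$. Let $Y(t)$ be one of the two boundary edges of the arc. Let $\omega(t)$ be the time from $t$ until $Y$ shifts or the arc dies. Put $\tau_*=\tau_J+1$.

**Lemma 11.** *There is an absolute $C_0\ge1$ such that, for $\tau_*\le t\le2n^5$ and $1\le\kappa\le n$,*
$$\Pr(\text{alive at }t,\ \omega(t)>\kappa)\le\frac{C_0}\kappa\,q(t-\tau_*)+n^{-30}.$$

*Proof.* By enlarging $C_0$, we may assume $\tau_j^3\le\kappa<\tau_{j+1}^3$ with $j_0\le j<J$. Discard $\mathcal G^c$, and condition on the history up to $t-\tau_*$, with the arc alive at that time.

By Lemma 6, the probability that $\omega(t)>\tau_j^3$ while $|\eta_{Y(t)}|\le9\tau_j$ throughout $[t,t+\tau_j^3]$ is at most $2e^{-c\tau_j}$. In the remaining case, (9) shows that $\mathcal B_i(Y(t),r)$ occurs for some $i\in[j,J)$ and some integer $r\in(t-1,t+\tau_j^3]$.

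Fix $i$ and put $t'=t-1-\tau_{i+1}\ge t-\tau_*$. Except with probability $e^{-c\tau_i}$, the edge $Y(t)$ is within $4\tau_{i+1}$ of $Y(t')$. The events $\mathcal B_i(e,r)$ are independent of the history up to $t'$. A union bound over $e$ and $r$ therefore gives probability at most $C\tau_i^4e^{-ci^2}$. Summing over $i\ge j$ gives $Ce^{-cj^2}\le C_0/\kappa$. ∎

**Lemma 12.** *For a typical profile, every $k$, and $1\le t\le n^5$,*
$$q(t)\le C\min\Big\{\frac{\sqrt t+\tau_*}t,\ \frac{n^3}{t^2}\Big\}. \tag{10}$$
*Moreover, let $n^{1.8}\le T\le n^{2.2}$, and put $L=\min\{\sqrt T,n\}$ and $V=\min\{\sqrt T,n^3/T\}$. For integers $1\le h\le L$,*
$$\int_T^{2T}\sum_u\big(p_t(k,u+h)-p_t(k,u)\big)^2dt\le CV(h/L)^{3/2}. \tag{11}$$

*Proof.* Every time at which the arc is alive and $\omega(t)\le\kappa$ lies within $\kappa$ before a move. Integrate Lemma 11 with $\kappa=2C_0$, and use that $q$ is nonincreasing. For $\tau_*\le t_1\le t_2\le2n^5$ this gives
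$$\int_{t_1}^{t_2}q\le2\kappa\,\mathbb E[\text{moves in }[t_1,t_2+\kappa]]+\tau_*q(t_1-\tau_*)+n^{-24}.$$
Taking $t_1=\tau_*$ and using (2) gives $tq(t)\le C(\sqrt t+\tau_*)$. Taking $t_1=t+\tau_*$ and $t_2=t+Bn^2$, for a large absolute constant $B$, gives
$$q(t+Bn^2)\le q(t)/2+n^{-24}.$$
Iterating from $q(n^2)\le C/n$ proves (10).

For (11), note that the arc can contain exactly one of $u$ and $u+h$ only if it is alive and has a boundary edge between them. Let $\tilde Y$ be the corresponding boundary edge in an independent copy with the same initial state. Then the integrand is at most
$$2h\sum_{\text{two boundaries}}\Pr\big(\text{both arcs alive at }t,\ \operatorname{dist}(Y(t),\tilde Y(t))\le h\big).$$
By (10), $q(T/2)\le\bar q:=CV/T$. Split the event according to whether $\omega(t)>\kappa$, now with $\kappa=\sqrt{L/h}$. By Lemma 11, the part with $\omega(t)>\kappa$ has time integral at most $C\bar q^2T/\kappa$.

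Each remaining time lies within $\kappa$ before the first death, or before a step of $Y-\tilde Y$ taken from within distance $h$ of zero. This difference steps at rate at most two, and its steps form a simple random walk on the cycle. After $j$ steps, that walk is at any given point with probability at most $C(j^{-1/2}+1/n)$. Given that both arcs are alive at time $T$, the expected number of such steps in $[T,3T]$ is therefore at most
$$Ch(\sqrt T+T/n)\le ChT/L .$$
So this part has time integral at most $C\bar q^2\kappa hT/L$.

Altogether, the left side of (11) is at most $Ch\bar q^2T\sqrt{h/L}$. Since $V/T\le1/L$, the bound follows. ∎

We can now finish. Let $X$ be stationary, and let $M_u(r)$ be the conditional expectation of $z_u(n^5)$ given the history up to time $n^5-r$. We must show that $\mathbb E\max_u|M_u(0)|\le C\sqrt n$.

The martingale's jumps are $D_k=\mathbb E[\mathbf 1_{u\in I(r)}-|I(r)|/n]$, so $|D_k|\le q(r)\le1$. By (4), its rate of variation at lag $r$ is at most $4\max_kq(r)$. By Markov's inequality, w.o.p. the process spends at most one unit of time at profiles that are not typical. All variables below have second moments polynomial in $n$. By Cauchy–Schwarz, the failure of a w.o.p. event therefore contributes negligibly to their expectations.

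*The initial term.* Couple $X$ with a process started from the empty state at time $0$, for which $\mathbb Ez'_u=0$ by symmetry. By Lemmas 6 and 9(a), w.o.p. there is a move in each successive interval of length $\rho K_n^2$ until $\delta$ becomes constant. By (P2), the walk $\sum_v\delta_v$ is w.o.p. confined to an interval of length $2n^2\rho^2$. W.o.p. it cannot stay there for $\lfloor n^5/(\rho K_n^2)\rfloor$ steps. So $z(n^5)=z'(n^5)$ w.o.p., and $\mathbb E\max_u|M_u(n^5)|\le1$.

*Short and long lags.* By (10), the lags below $n^{1.8}$ and above $n^{2.2}$ contribute variation at most $Cn^{0.9}$, w.o.p. By Theorem 4, they contribute at most $C\rho n^{0.45}=o(\sqrt n)$ to the expected maximum.

*Intermediate lags.* For $T=2^in^{1.8}\le n^{2.2}$ with $i\ge0$, put $\mu_u=M_u(T)-M_u(2T)$, and take $L,V$ from Lemma 12. By (10), each $\mu_u$ has variation at most $CV$, w.o.p. Stationarity gives the same law of the profile at every lag, and rotation invariance turns the sum over $k$ into a sum over $u$. Hence (11) yields
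$$\mathbb E(\mu_{u+h}-\mu_u)^2\le2\,\mathbb E_\pi\int_T^{2T}\sum_k\big(p_r(k,u+h)-p_r(k,u)\big)^2dr\le CV(h/L)^{3/2}.$$

Let $h_0$ be the largest power of two not exceeding $L^3/n^2$. Since $V\ge n^{0.8}$, Theorem 4 bounds the expected maximum of $|\mu_u|$ over multiples of $h_0$ in $[0,n)$ by $C\sqrt{V\log(2n/L)}$. Every other $u$ is reached from such a multiple by adding its binary digits in decreasing order. At each scale, bound the largest increment by the square root of the sum of squares. The total extra cost is at most
$$C\sum_{h=1,2,4,\dots,h_0}\sqrt{\frac nh\,V\Big(\frac hL\Big)^{3/2}}\le C\sqrt{\frac{Vn}L}\Big(\frac{h_0}L\Big)^{1/4}\le C\sqrt V .$$
Thus $\mathbb E\max_u|\mu_u|\le C\sqrt{V\log(2n/L)}$. Summing over the geometric sequence of values of $T$ gives
$$C\sum_{T\le n^2}T^{1/4}\sqrt{\log\frac{2n}{\sqrt T}}+C\sum_{T>n^2}\sqrt{\frac{n^3}T}\le C\sqrt n .$$
Since the gap is at most $2\max_u|z_u|$, inequality (5) completes the proof of Theorem 1. ∎

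## 5 Conclusion

The expected gap of greedy two-choice allocation on the cycle is $\Theta(\sqrt n)$ in the long run. The loss behind the process has no curvature away from ties, but its convolution with the process's own noise has enough to make excess load diffuse.

Two questions remain. The first is whether the rescaled load profile converges to a Brownian bridge. The second is the order of the gap on grids of higher dimension. There an analogue of (3) still holds, but (P1) and the arc structure in (P3) are lost.

## References

1. D. Alistarh, G. Nadiradze, A. Sabour. Dynamic averaging load balancing on cycles. *Algorithmica*, 2022.
2. S. Angenent. The zero set of a solution of a parabolic equation. *J. Reine Angew. Math.*, 1988.
3. Y. Azar, A. Broder, A. Karlin, E. Upfal. Balanced allocations. *SIAM J. Comput.*, 1999.
4. M. Balázs. Growth fluctuations in a class of deposition models. *Ann. Inst. H. Poincaré Probab. Statist.*, 2003.
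5. N. Bansal, O. Feldheim. The power of two choices in graphical allocation. *STOC*, 2022.
6. P. Berenbrink, A. Czumaj, A. Steger, B. Vöcking. Balanced allocations: the heavily loaded case. *SIAM J. Comput.*, 2006.
7. S. Chatterjee. Superconcentration in surface growth. *Random Structures & Algorithms*, 2023.
8. C. Cocozza-Thivent. Processus des misanthropes. *Z. Wahrsch. Verw. Gebiete*, 1985.
9. D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
10. M. Hilário, F. den Hollander, R. dos Santos, V. Sidoravicius, A. Teixeira. Random walk on random walks. *Electron. J. Probab.*, 2015.
11. K. Kenthapadi, R. Panigrahy. Balanced allocation on graphs. *SODA*, 2006.
12. R. Kleinberg, Y. Li, Y. Yuan. An alternative view: when does SGD escape local minima? *ICML*, 2018.
13. Y. Peres, K. Talwar, U. Wieder. Graphical balanced allocations and the $(1+\beta)$-choice process. *Random Structures & Algorithms*, 2015.
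14. S. van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.*, 1995.

## A Proof for Lemma 5

**(a)** Apply (P2) to the initial profile and its translates. This gives $|\mathbb Ez_u(t)-\mathbb Ez_v(t)|\le2$. Since $z$ sums to zero, $|\mathbb Ez_v(t)|\le2$.

Let $\ell=\min\{\lceil T^{1/3}\rceil,n\}$, and let $A$ be an arc of $\ell$ bins. If $\ell=n$, the average of $z$ on $A$ is zero. Otherwise apply (4) with $\phi=\mathbf 1_A-\ell/n$. The Doob martingale of $\sum_{v\in A}z_v(t)$ has jumps at most one and variation at most $4\ell T\le4\ell^4$. By Theorem 4, w.o.p.
$$\Big|\frac1\ell\sum_{v\in A}z_v(t)\Big|\le b:=6\rho\ell\quad\text{for all such arcs and all }t\le T. \tag{12}$$

Fix a sign. Put $\alpha=1/(4(2s+3)\ell)$, $y_v=e^{\pm\alpha z_v}$ and $\Phi=\sum_{v=1}^ny_v$. By (1), the drift of $\Phi$ is at most
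$$-\frac\alpha2\sum_e\sigma_e\operatorname{sgn}(\eta_e-s)\,|y_{e+1}-y_e|+3\alpha^2\Phi .$$
The product of signs is $1$ unless $0\le\eta_e\le s$. In that case $|y_{e+1}-y_e|\le\alpha s(y_e+y_{e+1})$. So the drift is at most
$$-\frac\alpha2\sum_e|y_{e+1}-y_e|+(2s+3)\alpha^2\Phi .$$
While (12) holds, every arc of $\ell$ bins contains a bin with $y_v\le e^{\alpha b}$. It follows that $\Phi\le ne^{\alpha b}+\ell\sum_e|y_{e+1}-y_e|$, and so
$$\text{drift of }\Phi\le\frac\alpha{4\ell}\big(2ne^{\alpha b}-\Phi\big). \tag{13}$$

Stopped when (12) first fails, $\Phi(t)+ne^{\alpha b}(T-t)$ is a nonnegative supermartingale. Its initial value is at most $2n^8e^{\alpha b}$. By the maximal inequality, w.o.p. $\Phi\le e^{\alpha b+\rho}$ throughout. Using both signs gives $|z|\le b+\rho/\alpha\le C(s+1)\rho\ell$.

**(b)** For $s=0$ and $\ell=n$, inequality (13) always holds with $b=0$ and $\alpha=1/(12n)$. The expected change caused by one ball is the drift divided by $n$. Starting from the empty state, induction gives $\mathbb E\Phi\le2n$ after every ball, for both signs.

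The laws of the differences are therefore tight on their countable state space. Any limit point $\pi$ of their Cesàro averages is stationary and has the stated symmetries. It satisfies the moment bound by Fatou's lemma. It is also stationary in continuous time, because the total jump rate is constant. ∎

## B Proof for Lemma 10

We may assume that $j$ exceeds an absolute constant. Put $R=2^j$ and $N=R^{37}$.

Going backward in time, the set of bins that can influence bins $e$ and $e+1$ grows on each side at rate at most two. Over time $\tau_{j+1}$, it stays within distance $4\tau_{j+1}$ except with probability $2e^{-c\tau_{j+1}}$. Both $n$ and $N$ exceed $10\tau_{j+1}$. Up to this error, we may therefore work on a cycle of length $N$, where all the profiles below have a slope. For the rest of this appendix, $\rho$ and "w.o.p." refer to $N$. As $\log^2N$ is of order $j^2$, it suffices to prove the comparison w.o.p.

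Set
$$\epsilon=\frac1{2R},\qquad T=\tau_j=R^{36},\qquad H=R^{13},\qquad \ell=R^{16}.$$
Let $X$ be the older process, of slope $s=s_*+\epsilon$. Let $X'$ be the younger one, of slope $s+\epsilon$. At time $t-T$, also start a process $X''$ from $\lfloor(s+\epsilon)v\rfloor-\lfloor\epsilon v/2\rfloor$. It has slope $s+\epsilon/2$, and $\eta''\le\eta'$ by (P1). By Lemmas 5(a) and 9(a), w.o.p. on $[t-T,t]$,
$$|z|,|z'|,|z''|\le H,\qquad |\eta'|,|\eta''|\le K_N .$$
Fix a center.

*Comparing $X$ with $X''$.* Use $\delta$ and $a$ for this pair. As in (8), w.o.p. the periodic vector $\zeta_v=\delta_v+\epsilon v/2-b$ satisfies $|\zeta|\le3H$, where $b$ is the value of $\bar X-\bar X''$ at time $t-T$. The drift of $\sum_vw_v\zeta_v^2$ is
$$\sum_e\big[2a_e(w_e\zeta_e-w_{e+1}\zeta_{e+1})+|a_e|(w_e+w_{e+1})\big].$$
Replacing $w_{e+1}$ by $w_e$ costs at most $CH/\ell$. Also $\zeta_{e+1}-\zeta_e=\eta_e-\eta''_e+\epsilon/2$ and $a_e(\eta_e-\eta''_e)\ge|a_e|$. So the drift is at most $-\epsilon\sum_ew_ea_e+CH/\ell$. By (F), w.o.p.
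$$\langle\sigma-\sigma''\rangle\le\frac C\epsilon\Big(\frac H\ell+\frac{H^2}T+\frac{\rho H}{\sqrt T}\Big)\le CR^{-2}.$$

*Comparing $X''$ with $X'$.* By (7), $\sum_ew_e(\eta'_e-\eta''_e)\ge\epsilon/4$ throughout. So the edges with $\eta'_e\ne\eta''_e$ always have total weight at least $\epsilon/(8K_N)$.

Cut time into slots of length $\rho K_N^2$. By Lemma 6, w.o.p. every difference $\eta'_e-\eta''_e$ that is nonzero at the start of a slot changes during that slot. This requires a move across $e-1$, $e$ or $e+1$. Counting each move across $e$ with weight $w_e$, the total over all slots is at least $c\epsilon T/(\rho K_N^3)$. The integrated drift of this count is $T\langle\sigma'-\sigma''\rangle$. By (F), w.o.p.
$$\langle\sigma'-\sigma''\rangle\ge\frac{c\epsilon}{\rho K_N^3}-\frac{C\rho}{\sqrt T}.$$

Since $\rho$ and $K_N$ are polylogarithmic in $R$, the two estimates give $\langle\sigma'-\sigma\rangle\ge R^{-3/2}$ for every center. The hypotheses of Lemma 8 hold, and its threshold is $O(\rho R^{-2})$. Hence $\eta(t)\le\eta'(t)$ w.o.p. ∎

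## C Proof for Theorem 3

Let $B$ be a large absolute constant, and put
$$T=\big\lfloor\min\{m/n,\ (n/(8B))^2\}\big\rfloor,\qquad \ell=\lceil B\sqrt T\rceil\le n/4 .$$
Let $\phi$ consist of a tent of height one and half-width $\ell$, followed by its negative, and vanish elsewhere. Put $F(x)=\sum_v\phi_vx_v$, so that $|F|\le\ell\operatorname{Gap}$. Starting from the state after $m-nT$ balls, run the continuous process for time $T$.

Consider the Doob martingale of $F(X(T))$. Its jump at lag $r$ is $D_k=\mathbb E\sum_{u\in I(r)}\phi_u$. By (1), the drift of $\sum_{u\in I(r)}\phi_u$ is at most $\sum_e|a_e|/\ell$ in absolute value. So (2) gives
$$|D_k-\phi_k|\le C\sqrt T/\ell\le1/4$$
when $B$ is large. The bins with $\phi_k\ge1/2$ form an arc of at least $\ell$ bins, whose total rate is at least $\ell-1$. Together with (4), this puts the rate of variation between $(\ell-1)/16$ and $4\ell$.

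Let $M=F(X(T))-\mathbb E[F(X(T))\mid X(0)]$. Then $\mathbb EM^2\ge c\ell T$, and Theorem 4 gives $\mathbb EM^4\le C(\ell T)^2$. By Hölder's inequality,
$$2\,\mathbb E|F(X(T))|\ge\mathbb E|M|\ge\frac{(\mathbb EM^2)^{3/2}}{(\mathbb EM^4)^{1/2}}\ge c\sqrt{\ell T}.$$

It remains to return to exactly $m$ balls. The number of arrivals in time $T$ is independent of the discrete chain, and its expected distance from $nT$ is at most $\sqrt{nT}$. One ball changes $F$ with conditional mean at most $2/n$ in absolute value, and with conditional second moment at most $4\ell/n$. So $j$ balls change $F$ by at most $2j/n+2\sqrt{j\ell/n}$ in $L^1$. The resulting error is at most
$$2\sqrt{T/n}+2\sqrt\ell\,(T/n)^{1/4}=o(\sqrt{\ell T}).$$
Therefore $\mathbb E\operatorname{Gap}(m)\ge c\sqrt{T/\ell}\ge cT^{1/4}$, as claimed. ∎
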